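\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\image}{{\rm image\ }}
\newcommand{\dist}{{\rm dist}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\def\qed{ \rule{.1in}{.1in}}

\begin{document}
\title{A Data-Rate Theorem for Distributed Optimization with Private Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents on a known, strongly connected directed graph minimize a sum of convex functions of $n$ variables under private constraints, and each may broadcast $R$ bits per round. We study the asymptotic exponent of convergence when local computation is free and the problem satisfies a second-order regularity condition at its solution. If the graph is not complete and has vertex connectivity $\kappa$, the optimal exponent for computing the minimizer together with the multipliers is exactly $\frac{\kappa}{\kappa+1}\frac{R}{n}$. For the minimizer alone it is larger by a factor of at most $1+4/\sqrt n$. The upper bounds hold for all algorithms, and are stronger than the cut-set bound. Both results follow from a linear program that covers unequal rates and every placement of the constraints. They extend to analog links with bounded disturbances, and to switching among strongly connected graphs when the agents know the current graph.
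\end{abstract}

\begin{IEEEkeywords}
Distributed Optimization; Data Rate; Network Coding; Multi-Agent Networks.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{N}{etworks} of sensors, robots and processors often have to agree on a decision that depends on data none of them holds in full. In the standard formulation, every agent has a convex cost and a constraint on a common vector $x\in\mathbb R^n$, and the agents seek the minimizer of the total cost by talking to their neighbors. Early methods use diminishing gains and converge sublinearly \cite{NOP}. Saddle-point dynamics and gradient tracking allow constant gains, with each agent sending $2n$ numbers at a time \cite{GC,NOS}. Wang, Mou and Anderson \cite{WMA} showed that, on undirected graphs with private linear constraints, integral feedback converges exponentially while sending only $n$ numbers, because the multipliers can be kept in local integrators.

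Their comparison of $n$ with $2n$ raises the question of how much bandwidth exponential convergence really requires. Counting real numbers cannot settle it, since one exact real number can encode many. When signals are quantized, or are bounded and subject to disturbance, an agent conveys finitely many bits per round. One can then ask for the largest $\rho$ such that some algorithm makes the error decay like $2^{-\rho t}$. For the stabilization of a linear plant, the corresponding question is answered by the data-rate theorem \cite{TM}.

For optimization, finite data rates are known to be compatible with exponential convergence \cite{LYSA,MSL,MSLee}, with exponents that depend on conditioning and on spectral properties of the graph. Lower bounds on the total number of bits go back to Tsitsiklis and Luo \cite{TL}; see \cite{KA,Ghadiri} for many agents, and \cite{Tyurin} for time complexity under limited link bandwidths. These results concern orders of magnitude. Lin, Kostina and Hassibi \cite{LKH} obtain sharp contraction factors for quantized gradient methods with one worker in high dimension, and leave the case of several workers open. On general networks the usual converse is the cut-set bound \cite{ASD}. Even for computing a sum at every node, Zhou and Sun \cite{ZS} find a gap of up to a factor of two between that bound and aggregation followed by broadcast on cycles and other standard graphs, and they ask for a better converse. The optimality of aggregation followed by broadcast on symmetric point-to-point networks is studied in \cite{Coll}. Table \ref{tab1} summarizes the closest results.

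In this paper we treat every strongly connected directed graph in the communication pattern of \cite{WMA}, where an agent sends the same message to all its listeners. The results concern \emph{regular} problems (Assumption \ref{ass1}). These include the strongly convex problems of \cite{WMA} whose gradients are differentiable at the solution, and almost every perturbation of an arbitrary convex problem for which a minimizer and multipliers exist. The contributions are as follows.
(\textbf{i}) With $R$ bits per agent on a non-complete graph of vertex connectivity $\kappa$, the optimal exponent is $\frac{\kappa}{\kappa+1}\frac Rn$. This is exact if the multipliers are also computed, and holds within a factor $1+4/\sqrt n$ otherwise. Thus one binary digit of accuracy requires a budget of about $(1+1/\kappa)n$ bits per agent, which is $2n$ when there is a cut vertex.
(\textbf{ii}) For unequal rates and any placement of the constraints, an explicit linear program gives the optimal exponent for minimizer and multipliers. It shows that moving constraints from one agent to another can change the exponent.
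(\textbf{iii}) We bound what can be saved by not computing the multipliers. Withholding one bit about them requires the network to reveal $p$ bits about the constraint matrices, where $p$ is the dimension of the feasible set.
(\textbf{iv}) The same formula governs analog links with bounded disturbances, and switching among strongly connected graphs when the current graph is known.

The exponents are asymptotic. The agents know the graph, local computation is unrestricted, and we do not bound the transient.

Several ingredients are borrowed. The algorithm combines the residual of Spingarn's method \cite{Spin}, quantized Newton steps \cite{ADA}, modulo quantization \cite{LD}, network coding \cite{ACLY,Jaggi}, and a search through candidate controllers as in universal stabilization \cite{Mart}. The converse uses the rectangle property of protocols \cite{KN}, submodular polyhedra \cite{Edm}, and the maximal-determinant construction of \cite{AK}. The idea that communication must reveal prices is familiar in economics \cite{NS}. The main new steps are Lemmas \ref{lm_reveal} and \ref{lm_mu}, and an update whose communication load matches them.

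Section II sets up the model, and Section III gives the algorithm and the theorems. The proofs are in Section IV. Section V evaluates the formulas on several graphs, and Section VI concludes.

\noindent\emph{Notation}: Logarithms are to base $2$. Bold letters such as $\bm y$ stack the vectors $y_1,\dots,y_m$. For numbers $R_i$ indexed by agents, $R(S)=\sum_{i\in S}R_i$. The pseudoinverse of $D$ is $D^\dagger$. Entropy and mutual information are written $\sH$ and $\sI$.

\begin{table}[t]
\caption{Comparison with existing results}\label{tab1}
\centering
\begin{tabular}{c|c|c|c}
\hline\hline
\textbf{Result}&\textbf{Network}&\textbf{Task}&\textbf{Conclusion}\\\hline
This paper&Directed, broadcast&Regular, private constraints&Optimal exponent$^\dagger$\\\hline
\cite{WMA}&Undirected, exact reals&Private linear constraints&Exponential convergence\\\hline
\cite{LYSA}&Undirected, finite rate&Linear equations&Exponential convergence\\\hline
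\cite{TL,KA}&Two agents or coordinator&Convex minimization&Order bounds on total bits\\\hline
\cite{LKH}&One worker&Unconstrained&Sharp for gradient methods, $n\to\infty$\\\hline
\cite{ZS}&Point-to-point&Finite-field sums&Cut-set and tree-packing bounds\\\hline
\end{tabular}

\smallskip
{\scriptsize $\dagger$: Exact for minimizer and multipliers. For the minimizer alone and equal rates, within a factor $1+4/\sqrt n$.}
\end{table}

\section{Problem Formulation}
Let $\mathbb G$ be a strongly connected directed graph on $V=\{1,\dots,m\}$, $m\ge2$. The neighbors of agent $i$ are the agents it hears. For $S\subset V$, let $\cN(S)$ be the set of agents outside $S$ that are neighbors of some agent in $S$, and put $\bar S=S\cup\cN(S)$. If $\mathbb G$ is not complete, its vertex connectivity is
\[
\kappa=\min\{|\cN(S)|:\ S\ne\emptyset,\ \bar S\neq V\}.
\]

Agent $i$ alone knows a convex cost $f_i$ and a convex set $\mathcal X_i\subset\mathbb R^n$. The problem is
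\begin{equation}\label{eq_prob}
\text{minimize}\quad\sum_{i=1}^m f_i(x)\qquad\text{subject to}\quad x\in\mathcal X_i,\quad i=1,\dots,m.
\end{equation}
Let $\phi_i$ equal $f_i$ on $\mathcal X_i$ and $+\infty$ elsewhere. We assume that $\phi_i$ is closed and proper. A \emph{multiplier} at a minimizer $x^*$ is a vector $\bm y^*$ with $y_i^*\in\partial\phi_i(x^*)$ and $\sum_iy_i^*=0$. Up to sign, these are the equilibrium states of the integrators in \cite{WMA}.

An \emph{algorithm} runs in rounds $t=1,2,\dots$. In each round agent $i$ broadcasts one letter from an alphabet of $2^{R_i}\ge2$ letters. The letter is a function of its own data and of the letters it received in earlier rounds. After the round it forms estimates $x_i(t)$ and $y_i(t)$ from its data and everything it has received. These functions may depend on $i$, $t$, $n$, $\mathbb G$ and the rates. We require only that they be Borel measurable on the quadratic family \eqref{eq_family} below.

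On a problem with a unique minimizer, the \emph{exponent} of the algorithm is
\[
\liminf_{t\to\infty}\ -\frac1t\log\max_i\|x_i(t)-x^*\|.
\]
The \emph{primal--dual exponent} is defined in the same way, with the distance from $\bm y(t)$ to the set of multipliers added to the error.

\begin{remark}
No linearity, time invariance or bound on memory is imposed. In particular, every sampled and quantized implementation of the methods in \cite{NOP,GC,NOS,WMA} is an algorithm in this sense.
\end{remark}

\section{The Algorithm and Main Result}
\subsection{Preliminary Results}
\noindent\textbf{Proximal residual:} Let $J_i(z)=\arg\min_x\{\phi_i(x)+\frac12\|x-z\|^2\}$. The maps $J_i$ and $2J_i-I$ are nonexpansive, and $J_i(x+y)=x$ exactly when $y\in\partial\phi_i(x)$. Suppose the agents share a vector $u$ and each has a private vector $y_i$. Agent $i$ can then compute
\begin{equation}\label{eq_e}
e_i=J_i(u+y_i)-u.
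\end{equation}
We call $(u,\bm y)$ \emph{$\epsilon$-accurate} if $\|\sum_iy_i\|\le\epsilon$ and $\|e_i\|\le\epsilon$ for all $i$. For $\epsilon=0$ this says that $u$ is a minimizer and $\bm y$ a multiplier.

\noindent\textbf{Sums and broadcasts:} A \emph{profile} is a vector $\bm n=(n_1,\dots,n_m)$ of nonnegative integers with sum $k\le n$. It will count the independent constraints held by each agent. Put $p=n-k$, and fix a map $\pi:\{1,\dots,n\}\to V$ that sends $n_i$ of the indices $l\le k$ to agent $i$. Its values for $l>k$ are arbitrary.

An \emph{exchange of length $L$} is the following task. Each agent $i$ holds integers $\alpha_{i1},\dots,\alpha_{in}$ in $[0,2^L)$. For each $l\le k$, agent $\pi(l)$ also holds an integer $\beta_l$ in that range. For $l\le k$, agent $\pi(l)$ must learn $\sum_i\alpha_{il}$ and all agents must learn $\beta_l$. For $l>k$, all agents must learn $\sum_i\alpha_{il}$.

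Let $T(\bm n,L)$ be the least number of rounds in which this can be done. Let $\Lambda(\bm n)$ be the largest $\lambda$ for which some $\mu\in\mathbb R^m$ satisfies
\begin{align}
&\mu_i\ge\lambda n_i\quad(i\in V),\qquad \mu(V)=\lambda n,\label{eq_lp1}\\
&R(\cN(S))\ \ge\ \lambda n\,|\cN(S)|+\mu(V\setminus\bar S)\qquad(\emptyset\ne S\subset V).\label{eq_lp2}
\end{align}
The value $\Lambda$ is nondecreasing and homogeneous of degree one in the rates. Taking $S=V\setminus\{i\}$ in \eqref{eq_lp2} shows that $n\Lambda\le R_i$ for all $i$.

\begin{lemma}\label{lm_comm}
If $0<\lambda_0<\Lambda(\bm n)$, then $T(\bm n,L)\le L/\lambda_0$ for all sufficiently large $L$.
\end{lemma}

\subsection{The proposed update and main result}
Fix a target exponent $\rho>0$. A \emph{trial} consists of
\begin{itemize}
\item a profile $\bm n$ and positive integers $L$ and $\ell$;
\item a \emph{model}: rational $n\times n$ matrices $\hat Q_1,\dots,\hat Q_m$ and a rational basis $w_1,\dots,w_n$ of $\mathbb R^n$;
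\item rational initial values $\epsilon>0$, $u$ and $\bm y$, with $\sum_iy_i=0$.
\end{itemize}
Let $v_1,\dots,v_n$ be the dual basis, so that $\sum_lw_lv_l^\top=I$. Put $\hat Q=\sum_i\hat Q_i$ and
\[
g=\max_l\max\Big\{\|w_l\|,\ \|v_l\|\Big(1+\sum_i\|I+\hat Q_i\|\Big)\Big\}.
\]
The trial is \emph{admissible} if
\begin{equation}\label{eq_adm}
2^{L-\ell}\ge4mg\sum_l\|w_l\|\qquad\text{and}\qquad m+T(\bm n,L)\le\ell/\rho.
\end{equation}
Admissibility does not depend on the problem. There are countably many admissible trials, and the agents run them in an agreed order.

A step of a trial begins with a test. Each agent checks whether $\|e_i\|\le\epsilon$, and any failure is flooded through the network in $m$ rounds. After a failure all agents move to the next trial. Otherwise they set $q=2^{2-L}g\epsilon$ and compute
\begin{align}
a_i&=y_i-(I+\hat Q_i)e_i,\qquad\quad \sigma_l=q\sum_i\lfloor v_l^\top a_i/q\rfloor,\label{eq_up1}\\
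\xi_l&=\begin{cases}q\lfloor-w_l^\top e_{\pi(l)}/q\rfloor,&l\le k,\\ \sigma_l,&l>k,\end{cases}\qquad\quad\Delta=\sum_l\xi_lv_l,\label{eq_up2}\\
u^+&=u-\Delta,\qquad y_i^+=a_i-\hat Q_i\Delta-\sum_{l:\,\pi(l)=i}\big(\sigma_l-v_l^\top\hat Q\Delta\big)w_l,\qquad\epsilon^+=2^{-\ell}\epsilon.\label{eq_up3}
\end{align}
The integers obtained by rounding in \eqref{eq_up1} and \eqref{eq_up2} are reduced modulo $2^L$ and sent in one exchange. The estimates of agent $i$ are the current $J_i(u+y_i)$ and $y_i$.

\begin{remark}
With a correct model, \eqref{eq_up1}--\eqref{eq_up3} is a Newton step. In a constrained direction, the owner of the constraint announces the correction of $u$, and receives the gradient sum in order to correct its multiplier. In a free direction, the gradient sum is itself the correction. As in \cite{WMA}, $y_i$ is stored locally and $x_i(t)\in\mathcal X_i$ at all times. The search through trials serves the existence proof and is not meant to be efficient.
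\end{remark}

Since $J_i$ is a nonexpansive gradient of a convex function, its derivative $D_i$ at any point where it exists is symmetric, with $0\preceq D_i\preceq I$. Given such $D_1,\dots,D_m$, define
\[
\cK_i=\ker D_i,\quad Q_i=D_i^\dagger(I-D_i)\succeq0,\quad Q=\sum_iQ_i,\quad\cT=\bigcap_i\cK_i^\perp,\quad\cE=\Big\{\bm\nu:\nu_i\in\cK_i,\ \sum_i\nu_i=0\Big\}.
\]
One may think of $\cK_i$ as the span of the active constraint normals of agent $i$, and of $Q_i$ as its curvature.

\begin{assumption}\label{ass1}
There are a minimizer $x^*$ and a multiplier $\bm y^*$ such that: (a) each $J_i$ has a derivative $D_i$ at $z_i^*=x^*+y_i^*$; (b) $Q$ is positive definite on $\cT$; (c) $J_i(z+\nu_i)=J_i(z)$ for all $i$, all $z$ and all $\bm\nu\in\cE$.
\end{assumption}

We call such a problem \emph{regular}. Condition (c) is vacuous when the subspaces $\cK_i$ are independent, and it allows redundant linear constraints. Lemma \ref{lm_reg} gives two large classes of regular problems. A regular problem \emph{has profile $\bm n$} if $\cK_1+\dots+\cK_m$ has a basis made of $n_i$ vectors from each $\cK_i$. Every regular problem has at least one profile.

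Let $\rho^\star$ be the supremum of all $\rho$ such that a single algorithm has exponent at least $\rho$ on every regular problem. Define $\rho^\star_{\rm pd}$ likewise for the primal--dual exponent. Let $R_{\min}$ and $R_{\max}$ be the extreme rates, and put
\begin{equation}\label{eq_Gamma}
\Gamma=\min\left\{R_{\min},\ \min_{S\ne\emptyset,\ \bar S\ne V}\frac{R(\cN(S))}{|\cN(S)|+1}\right\}.
\end{equation}

\begin{theorem}\label{thm1}
For every strongly connected directed graph, all rates and every $n$,
\[
\frac\Gamma n\ =\ \rho^\star_{\rm pd}\ \le\ \rho^\star\ \le\ \Big(1+\frac{4R_{\max}}{R_{\min}\sqrt n}\Big)\frac\Gamma n.
\]
If all rates equal $R$, then $\Gamma=R$ on the complete graph and $\Gamma=\frac{\kappa}{\kappa+1}R$ on every other graph.
\end{theorem}

The upper bounds need only quadratic costs and linear constraints. Given a profile, split $x$ into blocks $x^0\in\mathbb R^p$ and $x^i\in\mathbb R^{n_i}$, $i\in V$. Let $\mathcal F(\bm n)$ be the family
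\begin{equation}\label{eq_family}
A_ix=x^i-B_ix^0,\qquad\mathcal X_i=\{x:A_ix=b_i\},\qquad f_i(x)=\frac{\|x^0\|^2}{2m}+\frac{\|A_ix-b_i\|^2}{2}-c_i^\top x.
\end{equation}
Here the block $c_i^i$ is zero, and all other entries of $B_i$, $b_i$ and $c_i$ range over $[0,1]$. The total cost is strongly convex. By Lemma \ref{lm_reg}(a), these problems are regular with profile $\bm n$.

\begin{theorem}\label{thm2}
Let $\mathbb G$ be strongly connected.

(a) The proposed algorithm with target $\rho$ has primal--dual exponent at least $\rho$ on every regular problem that has a profile with $\Lambda(\bm n)>\rho$.

(b) Fix any algorithm and any profile. On Lebesgue-almost every problem in $\mathcal F(\bm n)$, the primal--dual exponent is at most $\Lambda(\bm n)$. If $p\ge1$ and $W=\{i:n_i>0\}$, then on almost every such problem the exponent is at most
\[
\Big(1+\frac{R(W)}{p\,R_{\min}}\Big)\Lambda(\bm n).
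\]
\end{theorem}

\begin{remark}
The cut-set bound gives only $\rho^\star\le R_{\min}/n$. The extra unit in the denominator of \eqref{eq_Gamma} has a simple meaning. Every agent of a separator must disclose $n$ numbers of its own, and together they must also carry the $n$ coordinates of $x^*$ across. Part (b) applies almost surely to randomized algorithms too, by fixing the seed and using Fubini's theorem. Some restriction on $p$ is necessary in its last statement: if one agent's equations determine $x^*$, that agent can flood its digits with exponent $R_{\min}/n$.
\end{remark}

\begin{corollary}\label{cor1}
Suppose instead that each agent broadcasts a vector in $[-1,1]^d$ per round, and that each entry on each link suffers an arbitrary additive disturbance of magnitude at most $\vartheta\in(0,1)$. Then Theorem \ref{thm1} holds for the exponents guaranteed against all disturbances, with $R=d\log\lceil1/\vartheta\rceil$.
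\end{corollary}

\begin{corollary}\label{cor2}
Suppose the graph in each round is chosen arbitrarily from a set $\mathcal G$ of strongly connected graphs on $V$, and is known to all agents at the start of the round. Then the displayed bounds of Theorem \ref{thm1} hold for the exponents guaranteed against all switching sequences, with $\Gamma$ replaced by its minimum over $\mathcal G$.
\end{corollary}

\begin{remark}
Take $d=n$, the message dimension used in \cite{WMA}, on a non-complete graph. By Corollary \ref{cor1}, persistent link disturbances do not prevent exact convergence, and the optimal primal--dual contraction factor per round is $\lceil1/\vartheta\rceil^{-\kappa/(\kappa+1)}$.
\end{remark}

\section{Analysis}
\subsection{Steady-state Analysis}
Let $\Pi$ replace each block of a vector in $\mathbb R^{mn}$ by the average of the blocks. Let $J$ apply $J_i$ to block $i$, and put
\[
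\Phi(\bm z)=(I-\Pi)J(\bm z)+\Pi(\bm z-J(\bm z)).
\]
The zeros of $\Phi$ are the points $z_i=x+y_i$ with $x$ a minimizer and $\bm y$ a multiplier. The map $I-2\Phi=(2\Pi-I)(2J-I)$ is nonexpansive, so
\begin{equation}\label{eq_firm}
\langle\Phi(\bm z)-\Phi(\bm z'),\bm z-\bm z'\rangle\ge\|\Phi(\bm z)-\Phi(\bm z')\|^2.
\end{equation}
At a point where each $J_i$ has a derivative $D_i$, the matrix $(I+Q_i)D_i$ is the orthogonal projection onto $\cK_i^\perp$. A vector $\bm\zeta$ lies in $\ker\Phi'$ exactly when all $D_i\zeta_i$ equal one vector $\tau$ and $\sum_i(\zeta_i-\tau)=0$. Hence
\begin{equation}\label{eq_ker}
\ker\Phi'=\Big\{\bm\zeta:\ \zeta_i=(I+Q_i)\tau+\nu_i,\ \tau\in\cT,\ \nu_i\in\cK_i,\ Q\tau+\sum_i\nu_i=0\Big\}.
\end{equation}

\begin{lemma}\label{lm_reg}
(a) Let $\mathcal X_i=\{x:A_ix=b_i\}$, and let each $f_i$ be convex and continuously differentiable on $\mathbb R^n$. Suppose each $\nabla f_i$ is differentiable at a minimizer $x^*$, and $\sum_i\nabla^2f_i(x^*)$ is positive definite on $\bigcap_i\ker A_i$. Then the problem is regular, with $\cK_i=\image A_i^\top$.

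(b) Let the $\phi_i$ be arbitrary closed proper convex functions. For almost every $(c,d_1,\dots,d_m)$ with $\sum_id_i=0$, the problem with data $\phi_i(x+d_i)-c^\top x$ is regular if it has a minimizer and a multiplier.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm_reg}:} (a) A multiplier exists because the constraints are linear. Let $P_i$ be the orthogonal projection onto $\ker A_i$. The point $x=J_i(z)$ is characterized by $A_ix=b_i$ and $P_i(\nabla f_i(x)+x-z)=0$. Since $\|x-x^*\|\le\|z-z_i^*\|$, expanding this equation gives $D_i=(I+P_i\nabla^2f_i(x^*)P_i)^{-1}P_i$. Thus $\cK_i=\ker P_i$ and $Q_i=P_i\nabla^2f_i(x^*)P_i$, which gives Assumption \ref{ass1}(a) and (b). Condition (c) holds because $J_i(z)$ depends only on $P_iz$.

(b) Put $s_i=c+d_i$. The perturbed proximal maps are $z\mapsto J_i(z+s_i)-d_i$, and the perturbed residual is $\bm z\mapsto\Phi(\bm z+\bm s)-\bm s$. Consider the points where $J$ is not differentiable or $\Phi'$ is singular. Their image under the Lipschitz map $\Phi$ has measure zero, by Rademacher's theorem and the area formula \cite{EG}. For $\bm s$ outside this image, the perturbed proximal maps are differentiable at any zero of the perturbed residual, and the kernel \eqref{eq_ker} there is trivial. Taking $\tau=0$ shows that $\cE=\{0\}$. Taking $\bm\nu=0$ and using $Q\succeq0$ shows that $Q$ is positive definite on $\cT$. \qed

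\begin{lemma}\label{lm_eb}
A regular problem has the unique minimizer $x^*$ and the multiplier set $\bm y^*+\cE$. There is a constant $C$ such that, for all small $\epsilon$, every $\epsilon$-accurate pair satisfies
\[
\|u-x^*\|+\dist(\bm y,\bm y^*+\cE)\le C\epsilon.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm_eb}:} In \eqref{eq_ker} we have $\tau^\top Q\tau=-\sum_i\tau^\top\nu_i=0$, so $\tau=0$ and $\ker\Phi'(\bm z^*)=\cE$. Hence there are $c,r>0$ with $\|\Phi(\bm z^*+\bm\zeta)\|\ge c\|\bm\zeta\|$ whenever $\bm\zeta\perp\cE$ and $\|\bm\zeta\|\le r$. If $\bm\zeta\perp\cE$ and $\|\bm\zeta\|>r$, put $\bm\zeta_0=r\bm\zeta/\|\bm\zeta\|$. Two applications of \eqref{eq_firm} give
\[
\langle\Phi(\bm z^*+\bm\zeta),\bm\zeta_0\rangle\ge\langle\Phi(\bm z^*+\bm\zeta_0),\bm\zeta_0\rangle\ge c^2r^2.
\]
By Assumption \ref{ass1}(c), $\Phi$ is invariant under translation by $\cE$. Therefore, for all $\bm z$,
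\begin{equation}\label{eq_eb}
\|\Phi(\bm z)\|\ge\min\{c\,\dist(\bm z,\bm z^*+\cE),\ c^2r\}.
\end{equation}
So the zero set of $\Phi$ is $\bm z^*+\cE$, and on it $J_i(z_i)=x^*$. A multiplier at one minimizer is a multiplier at every minimizer, which proves the first claim.

For an $\epsilon$-accurate pair put $z_i=u+y_i$. Then $\Phi(\bm z)=(I-2\Pi)\bm e+\Pi\bm y=O(\epsilon)$. By \eqref{eq_eb}, $\bm z$ is within $O(\epsilon)$ of $\bm z^*+\cE$. The estimate follows from $u=J_i(z_i)-e_i$ and $y_i=z_i-u$. \qed

\subsection{Proof of Lemma \ref{lm_comm}}
We use the multicast theorem \cite{ACLY,Jaggi}. Consider a finite acyclic network in which each edge carries one element of a finite field, and the field has more elements than there are sinks. If every cut between the source and a sink has at least $h$ edges, then some linear code delivers $h$ field elements from the source to all sinks.

Lower the rates slightly to rational numbers, keeping $\Lambda>\lambda_0$, and take a rational optimal solution $(\lambda,\mu)$ of \eqref{eq_lp1}--\eqref{eq_lp2}. Put $\gamma_i=R_i-\lambda n+\mu_i\ge0$. Then \eqref{eq_lp2} reads
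\begin{equation}\label{eq_gam}
\gamma(\cN(S))\ge\mu(V\setminus S).
\end{equation}
Let $N$ be a common denominator of $\lambda$, the $\mu_i$ and the $R_i$, and let $s$ be a large integer. A \emph{symbol} is $s$ bits, a \emph{slot} is $Ns$ rounds, and a \emph{frame} is $s+m$ slots. Agent $i$ can send $NR_i$ symbols per slot. It reserves $N\mu_j$ of them for each $j\ne i$, and the remaining $N\gamma_i$ for coding. Two services then run side by side in every frame.

\noindent\textbf{Sums:} A \emph{digit} is an integer of $s-\lceil\log m\rceil$ bits, so a sum of $m$ digits fits in a symbol. For each $j$ fix a spanning tree directed toward $j$, and form $s$ groups of $N\mu_j$ sums. An agent at depth $d$ sends its partial sums for group $a$ in slot $a+m-d$, one slot after its children. Thus each agent $j$ obtains $sN\mu_j$ digit sums in one frame.

\noindent\textbf{Broadcasts:} We claim that in one frame every agent $j$ can deliver $sN\mu_j$ symbols to all agents. Put $h=sN\mu(V)$, and call a bundle of $h$ parallel edges \emph{heavy}. Form a network with nodes $(i,a)$, $0\le a\le s+m$, and heavy edges $(i,a)\to(i,a+1)$. Join $(i,a)$ by $N\gamma_i$ edges to an auxiliary node, which has heavy edges to $(j,a+1)$ for all $j$ that hear $i$. Join a source to each $(j,0)$ by $sN\mu_j$ edges. The sinks are the nodes $(i,s+m)$.

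Take a cut that contains no heavy edge, and let $S_a$ be the set of $i$ with $(i,a)$ on the sink side. Then $S_0\supset S_1\supset\dots\supset S_{s+m}\ne\emptyset$, so $S_a=S_{a+1}$ for at least $s$ values of $a$. By \eqref{eq_gam}, each such value contributes at least $N\gamma(\cN(S_a))\ge N\mu(V\setminus S_0)$ edges to the cut. The source contributes $sN\mu(S_0)$ more. Every cut therefore has at least $h$ edges, and the multicast theorem applies over the field with $2^s$ elements. The source has exactly $h$ outgoing edges, so their contents are an invertible function of the message. Each sink can thus recover arbitrary contents of those edges, which proves the claim.

\noindent\textbf{The exchange:} Cut every integer into $s^2N\lambda$ digits, and treat $sN\lambda$ digit positions per frame. In one frame agent $j$ receives the $sN\lambda n_j$ digit sums with $l\le k$ and $\pi(l)=j$. It also receives $sN(\mu_j-\lambda n_j)$ of the digit sums with $l>k$; by \eqref{eq_lp1}, this accounts for all of them. In the next frame it broadcasts the latter, together with $sN\lambda n_j$ digits of its integers $\beta_l$.

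An exchange of length $L_s=s^2N\lambda(s-\lceil\log m\rceil)$ therefore takes at most $(s+1)(s+m)Ns$ rounds. The ratio of length to rounds tends to $\lambda>\lambda_0$. Since $L_{s+1}/L_s\to1$, padding covers all large $L$. \qed

\subsection{Proof of Theorem \ref{thm2}(a)}
\noindent\textbf{A trial that never fails converges fast:} Suppose a step of an admissible trial starts from an $\epsilon$-accurate pair, and put $a=\sum_ia_i$. Then $|v_l^\top a|\le g\epsilon$ and $|w_l^\top e_i|\le g\epsilon$. The integers $\sigma_l/q$ and $\xi_l/q$ are thus at most $2^{L-2}+m$ in absolute value. Since $g\|w_1\|\ge\|v_1\|\|w_1\|\ge1$, \eqref{eq_adm} gives $m<2^{L-2}$. So these integers are determined by their residues modulo $2^L$, and one exchange implements the step.

Summing \eqref{eq_up3} over $i$ and using \eqref{eq_adm},
\[
\Big\|\sum_iy_i^+\Big\|=\Big\|\sum_l(v_l^\top a-\sigma_l)w_l\Big\|\le mq\sum_l\|w_l\|\le\epsilon^+.
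\]
By induction, the pair is $\epsilon$-accurate whenever the test is passed. Each step divides $\epsilon$ by $2^\ell$ and takes at most $\ell/\rho$ rounds. By Lemma \ref{lm_eb}, any admissible trial that never fails has primal--dual exponent at least $\rho$. A trial that fails uses finitely many rounds. It remains to find one admissible trial that never fails.

\noindent\textbf{The exact model:} Take a profile of the problem with $\Lambda(\bm n)>\rho$. Choose a basis $w_1,\dots,w_k$ of $\sum_i\cK_i=\cT^\perp$ with $w_l\in\cK_{\pi(l)}$. Choose a basis $v_{k+1},\dots,v_n$ of $\cT$ that is orthonormal for $Q$, and put $w_l=Qv_l$ for $l>k$. For $l>k$ and all $j$, the product $v_l^\top w_j$ is $1$ if $j=l$ and $0$ otherwise. Hence $w_1,\dots,w_n$ is a basis, and $v_{k+1},\dots,v_n$ are the last vectors of its dual basis. Set $\hat Q_i=Q_i$.

Consider one step with this model and without rounding, starting from an $\epsilon$-accurate pair. By Lemma \ref{lm_eb} there is $\bar{\bm y}\in\bm y^*+\cE$ such that $\tilde u=u-x^*$ and $\zeta_i=\tilde u+y_i-\bar y_i$ are $O(\epsilon)$. By Assumption \ref{ass1}(a) and (c), uniformly over such pairs,
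\[
e_i=J_i(z_i^*+\zeta_i)-u=D_i\zeta_i-\tilde u+o(\epsilon).
\]
Let $\nu_i=\zeta_i-(I+Q_i)D_i\zeta_i\in\cK_i$ and $\nu=\sum_i\nu_i\in\cT^\perp$. Then
\[
a_i=\bar y_i+\nu_i+Q_i\tilde u+o(\epsilon),\qquad\sigma_l=v_l^\top(\nu+Q\tilde u)+o(\epsilon).
\]
For $l\le k$ we have $w_l^\top D_{\pi(l)}=0$. For $l>k$ we have $v_l^\top\nu=0$ and $v_l^\top Q=w_l^\top$. In both cases $\xi_l=w_l^\top\tilde u+o(\epsilon)$, so $\Delta=\tilde u+o(\epsilon)$. Consequently
\[
u^+=x^*+o(\epsilon),\qquad y_i^+=\bar y_i+\Big[\nu_i-\sum_{l\le k:\,\pi(l)=i}(v_l^\top\nu)w_l\Big]+o(\epsilon).
\]
The bracketed vectors lie in $\cK_i$ and sum to zero. Hence $\bm y^+$ is within $o(\epsilon)$ of $\bm y^*+\cE$, and the new residuals $e_i^+$ are $o(\epsilon)$.

\noindent\textbf{A rational model:} Without rounding, $u^+-u$ and $\bm y^+-\bm y$ are linear functions of $\bm e$ and $\sum_iy_i$, with coefficients that depend smoothly on the model. Rounding changes them by $O(q)$. So for a model at distance $\eta$ from the exact one, within a fixed compact neighborhood,
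\begin{equation}\label{eq_contr}
\|e_i^+\|\le C_1(\eta+2^{-L})\epsilon+o(\epsilon).
\end{equation}
Here $C_1$ and the last term do not depend on the model or on $L$.

Choose an integer $c$ such that $2^c\ge3C_1$, and $2^c\ge4mg\sum_l\|w_l\|$ throughout the neighborhood. Put $\ell=L-c$. By Lemma \ref{lm_comm}, \eqref{eq_adm} holds for some large $L$. Next choose a rational model with $C_1\eta\le2^{-\ell}/3$. Then choose the initial $\epsilon$ so small that, at this and all smaller scales, \eqref{eq_contr} applies and its last term is at most $2^{-\ell}\epsilon/3$. Finally choose a rational $\epsilon$-accurate pair near $(x^*,\bm y^*)$ with $\sum_iy_i=0$. By \eqref{eq_contr}, $\|e_i^+\|\le2^{-\ell}\epsilon$ at every step, so this trial never fails. \qed

\subsection{Proof of Theorem \ref{thm2}(b)}
The minimizer of \eqref{eq_family} satisfies
\begin{equation}\label{eq_sol}
(x^*)^0=\sum_jc_j^0+\sum_iB_i^\top\sum_{j\ne i}c_j^i,\qquad(x^*)^i=B_i(x^*)^0+b_i.
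\end{equation}
The multiplier is unique, and block $i$ of $y_i^*$ equals $\sum_{j\ne i}c_j^i$. Collect $b_i$ and the free entries of $c_i$ in a vector $\theta_i\in\mathbb R^n$. Write $\omega_i=(\theta_i,B_i)$ and $B=(B_1,\dots,B_m)$. A subscript $S$ selects the agents in $S$, and a subscript $-j$ selects all agents but $j$.

Suppose the exponent in question exceeds $\rho>0$ on a set of positive measure. Put $\chi=0$ in the primal--dual case and $\chi=R(W)/p$ otherwise. We shall show that $\lambda=\rho$ is feasible in \eqref{eq_lp1}--\eqref{eq_lp2} for the rates $R_i+\chi$. Since $R_i+\chi\le(1+\chi/R_{\min})R_i$, this proves both bounds.

\noindent\textbf{A random problem:} Put $\delta=2^{-\rho t}$. At each point of the set, the error at time $t$ is at most $\delta$ for all large $t$. Take cubes shrinking to a Lebesgue density point of the set, and for each cube take a sufficiently large time. This gives a sequence of times $t\to\infty$ and cubes of side $2^{-o(t)}$ with the following property: for $\omega$ uniform on the cube, the error at time $t$ exceeds $\delta$ with probability at most $\eta$, where $0<\eta\to0$. All entries of $\omega$ are independent. Limits below are taken along this sequence.

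Write $[Z]=\lfloor Z/\delta\rfloor$, entrywise. We use two standard facts about a uniformly bounded random vector $Z\in\mathbb R^d$.
\begin{itemize}
\item[(E1)] If $Z$ is within $O(\delta)$ of a function of $Y$ with probability $1-o(1)$, then $\sH([Z]\mid Y)=o(t)$. This is Fano's inequality.
\item[(E2)] If $Z$ has conditional density at most $2^{o(t)}$ given $Y$, then $\sH([Z]\mid Y)=d\rho t+o(t)$.
\end{itemize}
Let $M_i$ be the letters sent by agent $i$ up to time $t$, and let $M=M_V$. Then $\sH(M_S)\le R(S)t$. We also use two properties of algorithms.
\begin{itemize}
\item[(P1)] $M_S$ and the estimates of the agents in $S$ are functions of $\omega_S$ and $M_{\cN(S)}$. This follows by induction on the rounds.
\item[(P2)] Given $M$, the $\omega_i$ are independent. Indeed, a transcript occurs exactly when each agent, fed its neighbors' letters from that transcript, produces its own letters in it. This is a separate condition on each $\omega_i$.
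\end{itemize}
Put $\sI_j=\sI(\theta_j;M\mid B)$. The $\theta_i$ are independent given $B$, and by (P2) also given $(M,B)$. Since $M$ is a function of $\omega$, the chain rule yields
\begin{equation}\label{eq_add}
\sH(M\mid\theta_U,B)=\sum_{j\notin U}\sI_j\qquad\text{for all }U\subset V.
\end{equation}

The first lemma says that each agent must disclose almost all of $\theta_j$, even if no one asks for the multipliers.

\begin{lemma}\label{lm_reveal}
For every agent $j$, $\sI_j\ge(n\rho-\chi)t-o(t)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm_reveal}:} By (P2) and (E2),
\[
\sI_j=\sI(\theta_j;M,\theta_{-j}\mid B)\ge n\rho t-\sH([\theta_j]\mid M,\theta_{-j},B)-o(t).
\]
Let $Z\in\mathbb R^d$, $d=k-n_j$, stack the blocks $c_j^i$ with $i\in V\setminus\{j\}$. The triple $(M,\theta_{-j},B)$ determines the estimates of all agents other than $j$. If $[Z]$ is also given, \eqref{eq_sol} determines $c_j^0$ and $b_j$ to within $O(\delta)$, with probability at least $1-\eta$. By (E1), it suffices to prove
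\begin{equation}\label{eq_goal}
\sH([Z]\mid M,\theta_{-j},B)\le\chi t+o(t).
\end{equation}
This is trivial if $d=0$. In the primal--dual case it follows from (E1), because $y_i(t)$ and $\theta_{-j}$ give an estimate of $c_j^i$ for each $i\ne j$.

In the remaining case, put $Y=(M,B_j)$ and $N=\lceil\eta^{-1/2}\rceil$. Let $\Theta$ consist of $N+1$ samples from the conditional law of $\theta_j$ given $Y$. They are drawn independently of each other and of $\omega$, given $Y$. Let $Z_0,\dots,Z_N$ be their $Z$-parts. Form a list of the vectors $Z_a-Z_0$, $1\le a\le N$, and the $d$ columns of $\delta I$. Choose $d$ vectors from the list as the columns of a matrix $G$ with $|\det G|$ maximal, and put
\[
\Upsilon=\log\big(|\det G|/\delta^d\big),\qquad\text{so that}\quad0\le\Upsilon\le O(t).
\]
We show that $\Upsilon$ bounds the uncertainty about $Z$ from above, and that $p\Upsilon$ bounds the information about the matrices from below.

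Add $Z-Z_0$ to the list. Deleting a single vector from the longer list lowers the maximal determinant for at most $d$ choices of that vector. The $N+1$ differences are exchangeable. So, with probability at least $1-d/(N+1)$, the matrix $G$ is still maximal for the longer list. In that event Cramer's rule gives $Z\in Z_0+G[-1,1]^d$.

By the same rule, the columns of $\delta I$ lie in $G[-1,1]^d$. Every grid cell of side $\delta$ that meets $Z_0+G[-1,1]^d$ therefore lies in $Z_0+G[-d-1,d+1]^d$. Comparing volumes, there are at most $(2d+2)^d2^\Upsilon$ such cells. Fano's argument now gives
\begin{equation}\label{eq_U1}
\sH([Z]\mid Y)=\sH([Z]\mid Y,\Theta)\le\mathbb E\Upsilon+o(t).
\end{equation}

Next let $\tilde B\in\mathbb R^{d\times p}$ stack the $B_i$ with $i\ne j$. By (P2), $\theta_j$ and $\omega_{-j}$ are independent given $Y$. Replacing $\theta_j$ by one of the samples thus preserves the joint law of $(\omega,M)$. It also leaves unchanged the estimate of an agent $i\ne j$, which is a function of $(\omega_i,M)$. Hence, with probability at least $1-(N+1)\eta=1-o(1)$, the $N+1$ resulting minimizers are within $2\delta$ of each other.

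By \eqref{eq_sol}, the blocks $(x^*)^0$ for samples $a$ and $0$ differ by $\tilde B^\top(Z_a-Z_0)$ plus a vector determined by $\Theta$. Also, the entries of $\delta\tilde B^\top$ lie in $[0,\delta]$. So, with probability $1-o(1)$, each entry of $\tilde B^\top G$ lies in an interval of length $4\delta$ determined by $\Theta$. This confines $\tilde B$ to a set of volume $(4\delta)^{dp}|\det G|^{-p}$, whose prior probability is at most $2^{-p\Upsilon+o(t)}$.

If an event has posterior probability $\alpha$ and prior probability $\beta$, the relative entropy of posterior to prior is at least $\alpha\log(1/\beta)-1$. Averaging over $\Theta$, and using $0\le\Upsilon\le O(t)$, we get
\begin{equation}\label{eq_U2}
\sI(\tilde B;\Theta)\ge p\,\mathbb E\Upsilon-o(t).
\end{equation}
Finally let $W'=W\setminus\{j\}$. The matrix $\tilde B$ is independent of $\omega_{V\setminus W'}$, which includes $B_j$. By data processing and (P1),
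\[
\sI(\tilde B;\Theta)\le\sI(\tilde B;Y)\le\sI(\tilde B;M\mid\omega_{V\setminus W'})\le\sH(M_{W'})\le R(W)t.
\]
With \eqref{eq_U1} and \eqref{eq_U2}, this gives $\sH([Z]\mid Y)\le R(W)t/p+o(t)$, which implies \eqref{eq_goal}. \qed

The second lemma extracts the vector $\mu$ from an arbitrary algorithm. Put $X=[x^*]$. The following ratios are bounded, so we pass to a subsequence along which all the limits exist:
\[
\psi(U)=\lim\frac1t\,\sI(\theta_U;M_{V\setminus U},X\mid B),\qquad U\subset V.
\]

\begin{lemma}\label{lm_mu}
There is $\mu\in\mathbb R^m$ with $\mu_i\ge\rho n_i$, $\mu(V)=\rho n$, and $\mu(U)\le\psi(U)$ for all $U\subset V$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm_mu}:} Agents $1$ and $2$ both estimate $x^*$, and their data are independent given $(M,B)$. By (E1),
\[
\sH(X\mid M,B)\le\sI(\theta_1;\theta_2\mid M,B)+\sH(X\mid\theta_1,M,B)+\sH(X\mid\theta_2,M,B)=o(t).
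\]
By (P1), $(\theta_U,B,M_{V\setminus U})$ determines $M$. With \eqref{eq_add}, it follows that
\[
\sI(\theta_U;M_{V\setminus U},X\mid B)=\sH(M_{V\setminus U},X\mid B)-\sum_{j\notin U}\sI_j+o(t).
\]
The first term on the right is submodular in $U$, and the second is modular. Hence $\psi$ is submodular. Clearly $\psi(\emptyset)=0$.

With the other parameters fixed, $x^*$ is an affine function of $(c_1^0,b_1,\dots,b_m)$ with determinant one. So (E2) gives $\psi(V)=\lim\sH(X\mid B)/t=\rho n$. Moreover, $X$ and $B$ determine every $b_i$ to within $O(\delta)$. Thus
\[
\psi(U)\ge\lim\frac1t\,\sI([b_U];X\mid B)=\rho\sum_{i\in U}n_i.
\]

The set of $\mu$ with $\mu_i\ge\rho n_i$ for all $i$ and $\mu(U)\le\psi(U)$ for all $U$ is therefore nonempty and compact. Choose $\mu$ in it with $\mu(V)$ maximal. Every agent lies in a set $U$ with $\mu(U)=\psi(U)$, since otherwise its entry could be increased. By submodularity, a union of such sets is again such a set. Hence $\mu(V)=\psi(V)=\rho n$. \qed

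\noindent\textbf{The separator inequality:} Let $S\ne\emptyset$, $K=\cN(S)$ and $U=V\setminus\bar S$. By (P1),
\[
R(K)t\ge\sH(M_{\bar S}\mid\theta_S,B)=\sI(\theta_U;M_{\bar S}\mid\theta_S,B)+\sH(M_{\bar S}\mid\theta_{S\cup U},B).
\]
Given $\theta_U$ and $B$, the letters $M_{\bar S}$ determine $M$. By \eqref{eq_add}, the last term equals $\sum_{j\in K}\sI_j$. For the other term, independence gives
\[
\sI(\theta_U;M_{\bar S}\mid\theta_S,B)=\sI(\theta_U;M_{\bar S},\theta_S\mid B)\ge\sI(\theta_U;M_{\bar S},X\mid B)-\sH(X\mid M_{\bar S},\theta_S,B).
\]
The subtracted entropy is $o(t)$ by (P1) and (E1), because the agents of $S$ estimate $x^*$. Dividing by $t$ and applying Lemmas \ref{lm_reveal} and \ref{lm_mu}, we obtain
\[
R(K)+\chi|K|\ \ge\ \rho n|K|+\mu(V\setminus\bar S).
\]
This is \eqref{eq_lp2} for the rates $R_i+\chi$, and Lemma \ref{lm_mu} gives \eqref{eq_lp1}. \qed

\subsection{Proof of Theorem \ref{thm1}}
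Let $\lambda=\Gamma/n$. For any profile, take any $\mu$ satisfying \eqref{eq_lp1}. If $\bar S=V$, then \eqref{eq_lp2} holds because $R_i\ge\Gamma$. Otherwise it holds because $R(\cN(S))\ge\Gamma(|\cN(S)|+1)$ and $\mu(V)=\Gamma$. Thus $\Lambda(\bm n)\ge\Gamma/n$ for all profiles. Theorem \ref{thm2}(a) gives $\Gamma/n\le\rho^\star_{\rm pd}\le\rho^\star$.

If $\Gamma=R_{\min}$, Theorem \ref{thm2}(b) with the zero profile gives $\rho^\star\le\Gamma/n$. Otherwise let $S$ attain the minimum in \eqref{eq_Gamma}, and put $K=\cN(S)$, which is nonempty. For $0\le p\le n$, give $n-p$ constraints to one agent outside $\bar S$ and none to the others. Then $\mu(V\setminus\bar S)\ge\lambda(n-p)$ in \eqref{eq_lp2}, so
\[
\Lambda(\bm n)\le\frac{R(K)}{n(|K|+1)-p}\le\frac{\Gamma}{n-p/2}\le\Big(1+\frac pn\Big)\frac\Gamma n.
\]
With $p=0$, Theorem \ref{thm2}(b) gives $\rho^\star_{\rm pd}\le\Gamma/n$. With $p=\lceil\sqrt n\rceil$ and $r=R_{\max}/R_{\min}$, it gives
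\[
\frac{n\rho^\star}{\Gamma}\le\Big(1+\frac rp\Big)\Big(1+\frac pn\Big)\le1+\frac{r+1}{\sqrt n}+\frac{r+1}n\le1+\frac{4r}{\sqrt n}.
\]
The value of $\Gamma$ for equal rates follows from the definition of $\kappa$. \qed

\subsection{Proofs of Corollaries \ref{cor1} and \ref{cor2}}
For Corollary \ref{cor1}, put $N=\lceil1/\vartheta\rceil$. The agents can use $N$ equally spaced levels in $[-1,1]$. Their spacing $2/(N-1)$ exceeds $2\vartheta$, so every listener decodes them without error. Conversely, the disturbance can move each entry to the midpoint of its cell in a partition of $[-1,1]$ into $N$ equal cells, since $1/N\le\vartheta$. Under this disturbance any algorithm becomes one with an alphabet of $N^d$ letters. \qed

For Corollary \ref{cor2}, the upper bounds follow by keeping the worst graph fixed. For the lower bound, flooding still ends within $m$ rounds, so only the exchange needs attention. Let $0<\lambda_0<\min_{\mathcal G}\Gamma/n$ and let $L$ be large. Split an exchange of length $L^2$, by digits, into $L$ pieces of length $L$.

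Each graph in $\mathcal G$ runs its own copy of the protocol of Lemma \ref{lm_comm}, which advances only in the rounds where that graph is present. An idle copy takes a piece not yet started or, if there is none, a piece not yet completed. When the last piece is started, at most $|\mathcal G|$ pieces are incomplete, and each copy runs each of them at most once. The exchange thus ends within $(L+|\mathcal G|^2)L/\lambda_0$ rounds. This is $(1+o(1))L^2/\lambda_0$, so the proof of Theorem \ref{thm2}(a) applies. \qed

\section{Examples}
\subsection{Standard graphs}
Let all rates equal $R$. Put $\beta=R/(\lambda n)$, the bit budget per agent, per coordinate and per binary digit of accuracy. With the probability vector $r=\mu/(\lambda n)$, the program \eqref{eq_lp1}--\eqref{eq_lp2} asks for the least $\beta$ such that
\[
r_i\ge n_i/n\quad(i\in V),\qquad(\beta-1)\,|\cN(S)|\ge r(V\setminus\bar S)\quad(S\ne\emptyset).
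\]
Table \ref{tab2} lists some values. Without constraints, an optimal $r$ is concentrated at the center of a star, is split equally between the ends of a path, and is uniform on a cycle. On paths and cycles, singletons $S$ give the matching lower bounds.

The first column is exact for the minimizer alone, because $W=\emptyset$ in Theorem \ref{thm2}(b). On the directed cycle, broadcast and point-to-point links coincide, and $1/\beta=m/(2(m-1))$. This is the lower end of the interval found in \cite{ZS} for the analogous finite-field problem.

\begin{table}[h]
\caption{The value of $R/(n\Lambda)$}\label{tab2}
\centering
\begin{tabular}{c|c|c}
\hline\hline
\textbf{Graph}&\textbf{No constraints}&\textbf{Worst profile}\\\hline
Complete&$1$&$1$\\\hline
Star, $m\ge3$&$1$&$2$\\\hline
Path, $m\ge4$&$3/2$&$2$\\\hline
Undirected cycle, $m\ge4$&$3/2-3/(2m)$&$3/2$\\\hline
Directed cycle, $m\ge3$&$2-2/m$&$2$\\\hline
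\end{tabular}
\end{table}

\subsection{Placement of the constraints}
Consider a star with $m\ge3$, $n=1000$ and $900$ independent linear constraints. If the center holds them, $\Lambda=R/1000$, as in the unconstrained case. If one leaf holds them, $\Lambda=R/1900$. The center must then pass gradient sums to that leaf and also pass the solution to the other leaves. Giving up the multipliers hardly helps: on almost every problem in $\mathcal F(\bm n)$, the exponent of any given algorithm is at most $1.01R/1900$.

\section{Conclusion}
For regular problems on known, strongly connected broadcast networks, we found the optimal primal--dual exponent exactly, and the optimal exponent for the minimizer alone up to a factor that tends to one with the dimension. With equal rates, the graph enters the formula only through its vertex connectivity. Three questions remain open here: the exact exponent for the minimizer alone in fixed dimension, the length of the transient, and the exponent when regularity fails or the switching graph is unknown to the agents.

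\end{document}
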